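# The exact worst case risk of isotonic regression after LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract:** Neykov (2019) proposed to fit a sparse monotone single index model by the LASSO followed by isotonic regression. We determine how far this approach can be improved uniformly over the link. We take standard Gaussian design and noise, and increasing 1-Lipschitz links vanishing at zero. We assume that $\delta=s\log(p/s)/n\to0$, that $s\ge\log^5n$, and that $p/s$ outgrows every power of $\log n$. Among methods which compute the index from Gram matrices and then fit any link, the smallest worst case mean integrated squared error is asymptotically $c_*\sqrt{\delta/\log(1/\delta)}$, with an explicit $c_*\approx1.06$. LASSO and isotonic regression with sample splitting come arbitrarily close to this constant. One additional reweighting step lowers the risk to $\sqrt{8\delta}/\log(1/\delta)$, up to a factor arbitrarily close to one. No polynomial estimator of degree $o(s/\log^3n)$ improves the constant $\sqrt8$. Exhaustive search achieves $\delta+n^{-2/3}$ up to logarithmic factors.

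**Keywords and phrases:** Monotone single index models, LASSO, isotonic regression, sharp minimax constants, low degree polynomials.

## 1. Introduction

Consider $n$ independent observations from the model

$$Y=f(X^\top\beta)+\varepsilon,\qquad X\sim\mathcal N(0,I_p),\quad \varepsilon\sim\mathcal N(0,1),\tag{1.1}$$

where $\varepsilon$ is independent of $X$, $\beta$ is an $s$-sparse unit vector, and $f$ is unknown, increasing and Lipschitz. Since $\mathbb E[YX]=\Upsilon\beta$ with $\Upsilon=\mathbb Ef'(X^\top\beta)$, the LASSO estimates a multiple of $\beta$. Isotonic regression along the estimated direction then estimates $f$.

Neykov [12] showed that this procedure has in-sample squared error of order $s\log p/n+n^{-2/3}$, up to a logarithm. For a new observation he bounded a conditional *absolute* error by the square root of this rate. He asked whether the bound extends to *squared* error, and conjectured that the rates are minimax optimal.

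The constants in [12] depend on the link through $\Upsilon$. This might seem harmless in the worst case, because a link with small $\Upsilon$ is nearly constant. We show that it is harmless for absolute error, but that it changes the exponent for squared error.

### 1.1. Contributions

Let $\mathcal F$ be the class of nondecreasing 1-Lipschitz functions with $f(0)=0$. For an estimator $\widehat g$ and a fresh $X$, define

$$\mathcal R(\widehat g)=\sup_{f\in\mathcal F}\ \sup_{\|\beta\|_2=1,\ \|\beta\|_0\le s}\mathbb E\big[\widehat g(X)-f(X^\top\beta)\big]^2,\qquad \delta=\frac{s\log(p/s)}n,\qquad \ell=\log\frac1\delta .$$

Our results hold in the sparse regime of Assumption 2.1, and our estimators are tuned using $s$.

The first result concerns two step estimators, which compute a direction from Gram matrices of $(X,Y)$ and fit an arbitrary function along it. We prove

$$\inf_{\widehat g\text{ two step}}\mathcal R(\widehat g)=(c_*+o(1))\sqrt{\frac\delta\ell},\qquad c_*=2\max_{y>0}\Psi(y),\quad \Psi(y)=\mathbb E\min\Big\{y,\frac{Z^2}y\Big\},\tag{1.2}$$

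where $Z\sim\mathcal N(0,1)$. The sample splitting procedure of [12], suitably tuned, approaches this constant. Its absolute error is of order $\sqrt\delta+n^{-1/3}$, up to a logarithm, uniformly over $\mathcal F$.

The second result concerns other methods. A polynomial time estimator with one more step has risk at most $\sqrt{8\delta}/\ell$, up to a factor arbitrarily close to one. Conversely,

$$\mathcal R(\widehat g)\ge(\sqrt8-o(1))\frac{\sqrt\delta}{\ell}$$

whenever $\widehat g$ is a sum of statistics each involving $o(s/\log^3n)$ observations.

For example, let $s=\lfloor n^{1/3}\rfloor$ and $p=n^2$. The minimax risk is at most $n^{-2/3}$ up to logarithms, while the best two step risk is asymptotically $c_*\sqrt{5/2}\,n^{-1/3}$.

### 1.2. Related work

The LASSO under an unknown link is analyzed in [14]. Algorithms for monotone single index models are studied in [9, 7, 2]. With adversarial labels, [19] gives a sample bound of order $p/\epsilon^2$, up to logarithms, for excess error $\epsilon$ when the slope is bounded below on a half line. The paper [18] handles all monotone Lipschitz links under Gaussian design with $p^2\,\mathrm{poly}(1/\epsilon)$ samples. It weights observations by a function of the current index, as does our additional step. To our knowledge, neither the sharp orders nor the constants above were known.

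The closest lower bound is in [4]. It shows that efficient statistical query algorithms and low degree tests need about $\sqrt p/\alpha^2$ samples for a noisy Gaussian halfspace of mass $\alpha$, against an upper bound of about $p/\alpha^2$. We borrow the idea of hiding the signal in a Gaussian tail. Computational gaps for fixed links are studied in [3]. The slow rate barrier of [20] for sparse linear regression relies on an ill-conditioned design, whereas our design is isotropic.

The constant $2s\log(p/s)$ and the use of block priors are classical [5, 17]. Low degree estimation bounds were developed in [15, 16], and measuring degree by the number of observations involved follows [1, 10]. For the spiked Wigner model with a fixed prior, sharp bounds at growing degree appear in [11, 6]. As in [11], we condition on a Gaussian channel that preserves the product structure of the prior. Our problem has a vanishing sparsity ratio and involves tensors of all orders. We handle it by revealing one block at a time, in the spirit of the cavity method.

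### 1.3. Notation

We write $Z,Z'$ for independent standard normal variables, $\phi$ for their density and $\overline\Phi$ for their upper tail. Put $Z_\rho=\rho Z+\sqrt{1-\rho^2}Z'$. For a unit vector $b$, let $\theta(b)$ be the minimum of $\pi/2$ and the angle between $b$ and $\beta$. Unlabeled norms are Hilbert norms. The constants $c,C$ are absolute, and $C_\eta$ may depend on $\eta$.

The *kernel* of a Hilbert-valued map $S$ is $\langle S(\xi),S(\xi')\rangle$. We write $K\preceq K'$ if $K'-K$ is positive semidefinite.

### 1.4. Organization

Section 2 describes the estimators and the least favorable link. Section 3 treats two step estimators, and Section 4 treats more general ones. Most proofs are in the appendices.

## 2. Background and methodology

**Assumption 2.1** (Sparse regime)**.** *As $n\to\infty$, we have $\delta\to0$, $s\ge\log^5n$ and $\log(p/s)/\log\log n\to\infty$.*

This assumption is in force throughout. It implies that $\ell\le\log n$ for large $n$.

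Fix $\eta\in(0,1/4]$. Split the data into three parts, of sizes $m_2=m_3=\lfloor\eta n\rfloor$ and $m_1=n-m_2-m_3$. Let $\mathbb P_j$ denote the average over part $j$. With $\widehat\sigma_j$ as defined below, put

$$\lambda_j=(1+3\eta)\widehat\sigma_j\sqrt{2\log(p/s)/m_j},\qquad j=1,2.$$

We adopt the convention that normalizing the zero vector gives $e_1$.

- **Step I.** Set $\widehat\sigma_1^2=\mathbb P_1Y^2$. Let $\widehat\beta_1$ minimize $\frac12\mathbb P_1(Y-X^\top b)^2+\lambda_1\|b\|_1$, and let $b_1=\widehat\beta_1/\|\widehat\beta_1\|$.
- **Step R** (optional reweighting)**.** With $U=X^\top b_1$, set
$$V=\mathbb P_2\big[Y\{(1+U^2)X-2Ub_1\}\big],\qquad \widehat\sigma_2^2=\mathbb P_2\big[Y^2(1+U^2)^2\big].$$
Soft threshold $V$ at level $\lambda_2$ to get $\widehat\beta_2$, and let $b_2=\widehat\beta_2/\|\widehat\beta_2\|$.
- **Step II.** For $b=b_1$ or $b=b_2$, fit the isotonic regression of $Y$ on $X^\top b$ in part 3. Let $\widehat f(x)$ be the fitted value at the last design point not exceeding $x$, or at the first design point if there is none. Output $x\mapsto\widehat f(x^\top b)$.

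Call the outputs $\widehat g_1$ and $\widehat g_2$. Up to tuning and the proportions of the split, $\widehat g_1$ is the sample splitting estimator of [12].

Both lower bounds use the ramp

$$f_t(z)=\min\{(z-t)_+,\,t^{-1/2}\},\qquad \alpha=\overline\Phi(t),\qquad t\to\infty.$$

It has $\Upsilon\le\alpha$ and variance about $2\alpha/t^2$. Heuristically, linear statistics begin to see $\beta$ when $\alpha=\sqrt{2\delta}$. At this point $t^2\sim\ell$ and the variance is $\sqrt{8\delta}/\ell$. Predicting the ramp well, however, requires an angle of order $1/t$. Without reweighting this needs $\alpha\asymp t\sqrt\delta$, which explains the order in (1.2).

The following standard benchmark is proved in Appendix A.

**Proposition 2.2.** *Least squares over a suitable finite class satisfies*
$$\mathcal R(\widehat g)\le C\log n\,\{n^{-2/3}+s\log(np)/n\}.$$

## 3. Two step prediction

**Definition 3.1.** *Fix a partition of the sample into at most ten folds, each of size at least two. An estimator is* two step *if it has the form $\widehat f(x^\top\widehat b)$, where the unit vector $\widehat b$ is a function of the Gram matrices of $(X_i,Y_i)\in\mathbb R^{p+1}$ over the folds. The function $\widehat f$ may depend on all the data in any way.*

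This covers both the full data and the sample splitting procedures in Section 2 of [12]. It also allows any other least squares penalty, including best subset selection, and tuning by ten-fold cross validation of the linear fit.

**Theorem 3.2.** *Under Assumption 2.1 the following hold.*

1. *Every two step estimator satisfies $\mathcal R(\widehat g)\ge(c_*-o(1))\sqrt{\delta/\ell}$, even if it is told the link.*
2. *For fixed $\eta$, $\mathcal R(\widehat g_1)\le(c_*+C\eta+o(1))\sqrt{\delta/\ell}$.*
3. *For fixed $\eta$ and large $n$, uniformly over $f\in\mathcal F$ and $\beta$,*
$$\mathbb E|\widehat g_1(X)-f(X^\top\beta)|\le C\sqrt\delta+C_\eta n^{-1/3}\log^{5/4}n.$$

*In particular, (1.2) holds.*

Part 1 is proved in Appendix B, and parts 2 and 3 in Appendix D.

**Remark 3.3.** For a given link, (D.1) and Lemmas A.1(a) and A.2 bound the mean squared error of $\widehat g_1$ by $C\delta/\Upsilon+C_\eta n^{-2/3}\log^{5/2}n$. So for $\widehat g_1$, the extension to squared error suggested in [12] holds link by link, up to logarithms. By part 1, no such bound holds uniformly. This does not contradict the theorems of [12], whose constants depend on the link.

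## 4. Prediction beyond two steps

**Definition 4.1.** *An estimator has* order $D$ *if it is a sum of square integrable statistics with values in $L^2(\mathcal N(0,I_p))$, each depending on at most $D$ observations.*

This includes polynomials of degree $D$ in the data, with arbitrary dependence on the test point. It also includes U-statistics of order $D$ with arbitrary square integrable kernels.

**Theorem 4.2.** *Under Assumption 2.1 the following hold.*

1. *If $1\le D=o(s/\log^3n)$, every estimator of order $D$ satisfies $\mathcal R(\widehat g)\ge(\sqrt8-o(1))\sqrt\delta/\ell$, even if it is told the link.*
2. *For fixed $\eta$, $\mathcal R(\widehat g_2)\le(\sqrt8+C\eta+o(1))\sqrt\delta/\ell$.*

Part 2 is proved in Appendix D. Part 1 rests on two results, which we state here and prove in Appendix C.

Let $q$ be the largest power of two with $sq\le p$, and let $\Omega=\{\pm e_1,\dots,\pm e_q\}\subset\mathbb R^q$. Draw $\xi$ uniformly from $\Omega^s$, and set $\beta=\xi/\sqrt s$, padded with zeros. For two such vectors write $x=\beta^\top\beta'$ and

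$$k_\tau(\xi,\xi')=\prod_j e^{\tau(\langle\xi_j,\xi_j'\rangle-1)}=e^{s\tau(x-1)}.$$

A *Gaussian observation with kernel $K$* is $T=S(\xi)+W$, where $S$ has kernel $K$ and $W$ has independent standard normal coordinates. If $K\preceq K'$, then $S=LS'$ for a linear contraction $L$, so $T$ can be generated by adding independent Gaussian noise to $LT'$. Averaging over this noise shows that polynomials in $T'$ estimate at least as well as polynomials of the same degree in $T$.

**Lemma 4.3.** *Let $P_0$ and $(P_\xi)$ be probability measures, and let $Q$ be a measure with $Q\le P_\xi$ for all $\xi$. Suppose that $u_\xi=d(P_\xi-P_0)/dQ\in L^2(Q)$. Let $F$ be a sum of bounded real statistics, each depending on at most $D$ of $n$ independent draws from $P_\xi$. Then there is a polynomial $G$ of degree at most $D$, in a Gaussian observation with kernel $n\langle u_\xi,u_{\xi'}\rangle_{L^2(Q)}$, such that for every $\xi$*
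$$\mathbb E_\xi G=\mathbb E_\xi F,\qquad \mathbb E_\xi G^2\le\mathbb E_\xi F^2.$$

Now suppose we observe $R_j=\sqrt\Lambda\,\xi_j+\mathcal N(0,I_q)$ for $j\le s$, together with a Gaussian observation $T$ with kernel $\int k_\tau\,\pi(d\tau)$. Here $\pi$ is a finite discrete measure on $(0,\infty)$, and all noises are independent.

Let $\Pi_D$ be the $L^2$ projection onto polynomials of degree at most $D$ in $T$ whose coefficients are arbitrary functions of $R$. If a map $F(\xi)$ has kernel $H$, put $\mathcal L(H)=\mathbb E\|\Pi_DF\|^2$. This depends only on $H$, and is linear and monotone in $H$. Finally, put
$$\nu=2\,\mathbb E\max_{\omega\in\Omega}\mathbb P(\xi_1=\omega\mid R_1).$$

**Proposition 4.4.** *Let $0<\mu\le1/10$ and $D\ge1$. Define*
$$h(\tau)=2\min\{4\tau(1+D\tau),\,1+D\},\qquad A=\int h(\tau)e^{-(1-4\mu)s\tau}\pi(d\tau),\qquad M=1\vee\int h\,d\pi.$$
*If $14\nu e^A\le\mu$, then for every $u\ge0$,*
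$$\mathcal L(k_u)\le e^{-(1-4\mu)su}+3M^De^{-\mu^2s/2}.$$

*Proof of Theorem 4.2, part 1.* Fix $\eta\in(0,1)$ and choose $t$ so that $\alpha^2=2(1-\eta)\delta$. Then $t^2\sim\ell$. Let $P_\xi$ be the law of one observation with link $f_t$, and let $P_0$ be the law with link zero.

*Reduction to a Gaussian observation.* Put $\underline\phi(y)=\min_{0\le a\le t^{-1/2}}\phi(y-a)$ and $Q=\mathcal N(0,I_p)\otimes\underline\phi(y)\,dy$. Then $Q\le P_\xi$ and $u_\xi=w(X^\top\beta)$, where
$$w(z)=\frac{\phi(\cdot-f_t(z))-\phi}{\underline\phi}\in L^2(\underline\phi).$$
By dominated convergence, $\int\phi'(y-a)^2/\underline\phi(y)\,dy\to1$ uniformly in $a\in[0,t^{-1/2}]$. Hence $\|w'(z)\|\le(1+o(1))f_t'(z)$.

Let $w_k=\mathbb E[w(Z)\mathrm{He}_k(Z)]/\sqrt{k!}$ be the Hermite coefficients of $w$. The kernel in Lemma 4.3 is $n\sum_k\|w_k\|^2x^k$, and
$$\|w_1\|=\|\mathbb Ew'(Z)\|\le(1+o(1))\alpha,\qquad \sum_kk\|w_k\|^2=\mathbb E\|w'(Z)\|^2\le C.$$

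The term $k=0$ carries no information. The term $k=1$ is the kernel of $R$, with $\Lambda=n\|w_1\|^2/s\le(2-\eta)\log q$ for large $n$. The log likelihood ratio of $R_1$ against pure noise is $\mathcal N(\Lambda/2,\Lambda)$. Lemma A.3 with threshold $q^{1-\eta/4}$ therefore gives
$$\nu\le Cq^{-\eta^2/64}.\tag{4.1}$$

*The higher order terms.* Given $Z>t$, the variable $Z-t$ is stochastically smaller than both $|Z'|$ and an exponential variable of rate $t$. Also $\mathrm{He}_k(z)=\mathbb E(z+iZ')^k$ and $\|w(z)\|\le C(z-t)_+$. Cauchy–Schwarz, conditionally on $Z>t$, yields
$$\|w_k\|^2\le\frac{C\alpha^2}{t^2}\,\frac{(t+2\sqrt{2k})^{2k}}{k!}\le\frac{C\delta}\ell\,\frac{(26\ell)^k}{k!},\qquad 0\le k\le2\ell.\tag{4.2}$$
For larger $k$ we use $x^k\preceq k!\,k^{-k}e^{kx}\preceq e\sqrt k\,e^{k(x-1)}$.

Let $\Gamma\ge26$ be a constant to be chosen, and put $\Theta=\Gamma\ell$ and $\mu=1/\Theta$. For $k\ge2$ we have $(26\ell)^k\le C\Gamma^{-2}\Theta^k$. Therefore
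$$n\sum_{k\ge2}\|w_k\|^2x^k\preceq\frac{Cn\delta}{\ell\Gamma^2}e^\Theta k_{\Theta/s}+n\sum_{j>2\ell}e\sqrt j\,\|w_j\|^2k_{j/s}=:\int k_\tau\,\pi(d\tau).$$
Since $D\Theta/s\to0$ and $n\delta/s=\log(p/s)\sim\log q$,
$$A\le\frac{Cn\delta}{s\Gamma}+\frac{Cn}s\sum_{j>2\ell}j^{5/2}e^{-(1-4\mu)j}\le\Big(\frac C\Gamma+o(1)\Big)\log q.$$
Here we used that the sum is $O(\delta^{3/2})$.

Choose $\Gamma$ so that $C/\Gamma\le\eta^2/200$. By (4.1) and Assumption 2.1, for large $n$ we have $14\nu e^A\le q^{-\eta^2/200}\le\mu$. Thus Proposition 4.4 applies. Moreover $\log M\le C_\eta\log n$ and $\mu^2s\ge s/(\Gamma\log n)^2$. It follows that $M^De^{-\mu^2s/2}$ decays faster than any power of $n$.

*The target.* The regression function, viewed as an element of $L^2(\mathcal N(0,I_p))$, has kernel $H=\sum_ka_k^2x^k$, where $a_k$ are the Hermite coefficients of $f_t$. They also satisfy (4.2), and $\sum_k ka_k^2\le1$. Hence
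$$H\preceq C\delta e^\Theta k_{\Theta/s}+\sum_{j>2\ell}e\sqrt j\,a_j^2\,k_{j/s},$$
and Proposition 4.4 gives $\mathcal L(H)=O(\delta)$.

Expand $\widehat g$ in an orthonormal basis. Apply Lemma 4.3 to each coordinate, after approximating its summands by bounded ones. Summing over coordinates and using Lemma A.1(c), the Bayes risk of $\widehat g$ is at least
$$\mathbb Ef_t(Z)^2-\mathcal L(H)\ge(2-o(1))\frac\alpha{t^2}-O(\delta)=(1-o(1))\frac{\sqrt{8(1-\eta)\delta}}\ell.$$
Since $\eta$ is arbitrary, the claim follows. □

## 5. Discussion

In the regime studied here, no other penalty or link estimator improves the worst case constant of well tuned LASSO and isotonic regression. Reweighting gains a factor of order $\sqrt{\log(1/\delta)}$, and low order estimators gain nothing more.

Theorem 4.2(1) is an unconditional statement about estimators of order $D$. These are a customary proxy for efficient computation, but the theorem does not cover every polynomial time algorithm, and we do not claim that $\widehat g_2$ itself has low order. For the full data procedure of [12] we prove only the lower bound.

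## Appendix A: Auxiliary results

For $\theta\in[0,\pi/2]$, let $\mathcal A(f,\theta)=\mathbb E\operatorname{Var}(f(Z)\mid Z_{\cos\theta})$. This is the smallest squared error available along a direction at angle $\theta$ from $\beta$. The Hermite expansion of $f$ gives

$$\mathcal A(f,\theta)=\int_{\cos^2\theta}^1\mathbb E[f'(Z)f'(Z_\rho)]\,d\rho.\tag{A.1}$$

Put $t_0^2=\ell-\sqrt\ell$ and $\Upsilon_1=\mathbb E[f'(Z);|Z|>t_0]$. Note that $\Upsilon_1\le2\overline\Phi(t_0)=o(1)$.

**Lemma A.1.** *Let $f\in\mathcal F$.*

*(a) We have $\mathcal A(f,\theta)\le\Upsilon\sin^2\theta$ and $\mathbb E|f(Z)-\mathbb E[f(Z)\mid Z_{\cos\theta}]|\le C\Upsilon\sin\theta$.*

*(b) Fix $C_0$. Uniformly over $f,\theta$ with $\Upsilon\sin\theta\le C_0\sqrt\delta$,*
$$\mathcal A(f,\theta)^{1/2}\le\mathcal A_1^{1/2}+o(\delta^{1/4}\ell^{-1/2}),\qquad \mathcal A_1:=\Upsilon_1\,\mathbb E\min\{\sin^2\theta,\,2Z^2/t_0^2\}.$$

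*(c) Fix $y>0$. If $t\to\infty$ and $\sin\theta\ge\sqrt2y/t$, then $\mathcal A(f_t,\theta)\ge(2-o(1))\,y\Psi(y)\,\alpha/t^2$. In particular, $\mathbb Ef_t(Z)^2\ge(2-o(1))\alpha/t^2$.*

*Proof.* (a) The first bound follows from (A.1) and $0\le f'\le1$. For the second we use the rotation argument of [13]. By Jensen's inequality, the left side is at most $\mathbb E|f(Z)-f(Z_{\cos^2\theta})|$. At each time $u$, the path $Z\cos u+Z'\sin u$ has standard normal velocity independent of its position. Integrating up to $u=\arccos(\cos^2\theta)\le C\sin\theta$ proves the bound.

(b) Write $f=f^{\rm in}+f^{\rm out}$, where both parts vanish at zero and have derivatives $f'\mathbf 1_{|z|\le t_0}$ and $f'\mathbf 1_{|z|>t_0}$. Since $\mathcal A^{1/2}$ is a seminorm, we may treat them separately. By Minkowski's inequality,
$$\|f^{\rm in}(Z)\|_{L^2}\le\int_{-t_0}^{t_0}f'(u)\overline\Phi(|u|)^{1/2}du\le C\Upsilon e^{t_0^2/4}.$$
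Together with (a), this gives
$$\mathcal A(f^{\rm in},\theta)\le\min\{C\Upsilon^2e^{t_0^2/2},\,C_0^2\delta/\Upsilon\}=O(\delta^{2/3}e^{t_0^2/6})=O(\sqrt\delta\,e^{-\sqrt\ell/6}).$$

For $f^{\rm out}$, we use the exchangeability of $(Z,Z_\rho)$ and $f'\le1$. The integrand in (A.1) is at most
$$2\,\mathbb E\big[f'(Z);\,|Z_\rho|\ge|Z|>t_0\big]\le2\Upsilon_1\Big\{\overline\Phi\big(t_0\sqrt{(1-\rho)/2}\big)+\overline\Phi(t_0)\Big\}.$$
Since $2\overline\Phi(t_0\sqrt{r/2})=\mathbb P(2Z^2/t_0^2>r)$, the first term integrates to $\mathcal A_1$. The second is at most $4\overline\Phi(t_0)^2=o(\sqrt\delta/\ell)$.

(c) Put $\rho=1-2v/t^2$ with $v>0$ fixed. Given $Z>t$, the pair $(t(Z-t),\,t(Z_\rho-t))$ converges in law to $(E,\,E-2v+2\sqrt vZ')$, where $E$ is standard exponential and independent of $Z'$. Hence
$$\alpha^{-1}\mathbb E[f_t'(Z)f_t'(Z_\rho)]\to\overline\Phi(\sqrt v)+\mathbb E\big[e^{2\sqrt vZ'-2v};Z'<\sqrt v\big]=\mathbb P(Z^2>v).$$
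Integrate over $0<v<y^2$ and apply Fatou's lemma, noting that $\mathbb E\min\{y^2,Z^2\}=y\Psi(y)$. For the last claim, let $y\to\infty$. □

**Lemma A.2.** *Fix a unit vector $b$, and let $\bar f(u)=\mathbb E[Y\mid X^\top b=u]$. Put $f^\circ=\bar f$ if $b^\top\beta\ge0$, and $f^\circ=\mathbb EY$ otherwise. Then Step II satisfies*
$$\mathbb E[\widehat f(Z)-f^\circ(Z)]^2\le C_\eta n^{-2/3}\log^{5/2}n.$$

*Proof.* Write $m=m_3$ and $U_i=X_i^\top b$. The function $\bar f$ is 1-Lipschitz with $|\bar f(0)|\le1$. It is nondecreasing if $b^\top\beta\ge0$ and nonincreasing otherwise. Given the $U_i$, the residuals $Y_i-\bar f(U_i)$ are independent, centered and uniformly sub-Gaussian. So with probability $1-O(n^{-4})$:

- all $|Y_i|$ are at most $C\sqrt{\log n}$;
- every average of $k$ residuals that are consecutive in the order of the $U_i$ is at most $C\sqrt{\log n/k}$ in absolute value;
- $|\mathbb P_3\bar f(U)-\mathbb EY|\le C\sqrt{\log n/m}$.

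Put $w=m^{-1/3}$ and $k_x=mw\phi(x)$. Suppose that $|x|\le2\sqrt{\log n}$ and $k_x\ge C\log n$. With probability $1-O(n^{-4})$, both $[x-w,x]$ and $(x,x+w]$ contain at least $ck_x$ design points.

Recall that the $i$th fitted value is $\min_{l\ge i}\max_{j\le i}\overline Y_{j:l}=\max_{j\le i}\min_{l\ge i}\overline Y_{j:l}$, where $\overline Y_{j:l}$ is a block average. If $\bar f$ is nondecreasing, take the outer index to be the last, respectively first, design point in $[x-w,x+w]$. Otherwise take it to be $m$, respectively $1$. In both cases
$$|\widehat f(x)-f^\circ(x)|\le w+C\sqrt{\log n/k_x}.$$

For all other $x$, the error is at most $C\sqrt{\log n}+|x|$. On the exceptional events, use $|\widehat f|\le\max_i|Y_i|$ and Cauchy–Schwarz. The mean squared error at $x$ is thus at most $C(w^2+\log^2n/k_x)$ whenever $|x|\le2\sqrt{\log n}$. Integrating against $\phi$ finishes the proof. □

**Lemma A.3.** *Let $\omega$ be uniform on $\Omega$, and let the data have law $P_\omega\ll P_*$. For every estimator $\widehat\omega$ and every $x>0$,*
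$$\mathbb P(\widehat\omega=\omega)\le\max_\omega P_\omega(dP_\omega/dP_*>x)+x/(2q).$$

*Proof.* We have $P_\omega(\widehat\omega=\omega)\le P_\omega(dP_\omega/dP_*>x)+xP_*(\widehat\omega=\omega)$. Average over $\omega$. □

*Proof of Proposition 2.2.* Put $B=2\sqrt{\log n}$, and modify each link to be constant beyond $\pm B$. This changes the sample with probability at most $1/n$, and changes the regression function by $O(1/n)$ in squared norm.

The modified links have a uniform $Bn^{-1/3}$-net of log cardinality $Cn^{1/3}$. The sparse unit vectors have a $1/n$-net of log cardinality $Cs\log(np)$. Let $\mathcal G$ be the resulting finite class. For functions bounded by $B$, Bernstein's inequality and a union bound give the usual least squares inequality
$$\mathbb E\|\widehat g-g\|^2\le C\min_{g'\in\mathcal G}\|g'-g\|^2+CB^2\log(2|\mathcal G|)/n,$$
where $g$ is the modified regression function. The claim follows. □

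## Appendix B: Proof of the two step lower bound

We first show that the Gram matrix cannot distinguish the ramp from a linear link with extra noise.

**Lemma B.1.** *Take $m\ge2$ observations $(\mathbb X,\mathbf Y)$ with link $f_t$. Put $r(z)=f_t(z)-\Upsilon z$ and $r_0^2=m\,\mathbb Er(Z)^2$. Let $\mathbf u$ be an independent uniform unit vector in $\mathbb R^m$. As $t\to\infty$, the Gram matrices of*
$$(\mathbb X,\mathbf Y)\qquad\text{and}\qquad(\mathbb X,\ \Upsilon\mathbb X\beta+\boldsymbol\varepsilon+r_0\mathbf u)$$
*are within $o(1)$ in total variation, uniformly in $m,p,\beta$.*

*Proof.* Let $\mathbf Z=\mathbb X\beta$ and $\mathbf r=r(\mathbf Z)$. Multiply the data by an independent Haar orthogonal $m\times m$ matrix $O$. This preserves the Gram matrix. The new design $\widetilde{\mathbb X}=O\mathbb X$ is standard Gaussian, and the new response is $\Upsilon\widetilde{\mathbb X}\beta+O\boldsymbol\varepsilon+O\mathbf r$.

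The vector $O\boldsymbol\varepsilon$ is standard Gaussian and independent of $(O,\mathbb X)$. Two translates of a standard Gaussian differ in total variation by at most the distance between their means. It therefore suffices to construct a uniform unit vector $\mathbf u$, independent of $\widetilde{\mathbb X}$ and not involving $\boldsymbol\varepsilon$, with $\mathbb E\|O\mathbf r-r_0\mathbf u\|=o(1)$.

Write $O\mathbf r=a\mathbf e+a'\mathbf v$, where $\mathbf e=O\mathbf Z/\|\mathbf Z\|$, $a=\mathbf r^\top\mathbf Z/\|\mathbf Z\|$, $a'\ge0$, and $\mathbf v$ is a unit vector orthogonal to $\mathbf e$. The pair $(\mathbf e,\mathbf v)$ is a uniform orthonormal pair independent of $\mathbf Z$. The matrix $O\mathbb X(I-\beta\beta^\top)$ is independent of $(O,\mathbf Z)$. So given $\widetilde{\mathbb X}$, the vector $\mathbf v$ is uniform on the unit sphere of $\mathbf e^\perp$.

Let $\zeta$ be an independent copy of one coordinate of a uniform unit vector, and set $\mathbf u=\zeta\mathbf e+\sqrt{1-\zeta^2}\,\mathbf v$. Then $\mathbf u$ is uniform given $\widetilde{\mathbb X}$, and
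$$\|O\mathbf r-r_0\mathbf u\|\le2|a|+\big|\|\mathbf r\|-r_0\big|+\sqrt2\,r_0|\zeta|.$$

We bound the second moments of the three terms. Since $\mathbb E[Zr(Z)]=0$, splitting according to whether $\|\mathbf Z\|^2\ge m/2$ gives
$$\mathbb Ea^2\le2\,\mathbb E[Z^2r(Z)^2]+me^{-cm}(\mathbb Er(Z)^4)^{1/2}=o(1).$$
Next, using $f_t^2\le1/t$ and Lemma A.1(c),
$$\mathbb E(\|\mathbf r\|-r_0)^2\le\frac{\operatorname{Var}\|\mathbf r\|^2}{r_0^2}\le\frac{\mathbb Er(Z)^4}{\mathbb Er(Z)^2}\le\frac{8t^{-1}\mathbb Ef_t(Z)^2+24\Upsilon^4}{\mathbb Ef_t(Z)^2-\Upsilon^2}=o(1).$$
Finally, $r_0^2\,\mathbb E\zeta^2=\mathbb Er(Z)^2=o(1)$. □

*Proof of Theorem 3.2, part 1.* Let $y$ maximize $\Psi$, and fix $\eta\in(0,1)$. Choose $t$ so that $\alpha y/t=\sqrt{(1-\eta)\delta}$. Then $t^2\sim\ell$. Put $\gamma=\sqrt2y/t$. Draw $\xi$ uniformly from $\Omega^{s-1}$, and set
$$v=\xi/\sqrt{s-1},\qquad\beta=(\sqrt{1-\gamma^2},\ \gamma v),$$
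padded with zeros. Let $\widehat v$ be the normalization of the last $p-1$ coordinates of $\widehat b$. We claim that $\widehat v^\top v\to0$ in probability.

Apply Lemma B.1 to each fold. Since $r_0\mathbf u$ can be simulated, it suffices to prove the claim for an arbitrary randomized estimator in the linear model $\mathbf Y=\Upsilon\mathbb X\beta+\boldsymbol\varepsilon$.

In that model, reveal all blocks except $\xi_j$ and subtract their contribution, together with that of the first coordinate. What remains is $a\mathbb X_j\xi_j+\boldsymbol\varepsilon$, where $\mathbb X_j$ is the $j$th block of columns and
$$na^2=\frac{n\Upsilon^2\gamma^2}{s-1}\le(2-\eta)\log q$$
for large $n$. The log likelihood ratio against pure noise is at most $(1-\eta/2+o_P(1))\log q$. By Lemma A.3, $\xi_j$ can be guessed only with probability $o(1)$. The same is then true when the other blocks are not revealed.

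Let $v'$ be a conditionally independent draw from the posterior of $v$, with blocks $\xi_j'$. Then $\mathbb P(\xi_j'=\pm\xi_j)=o(1)$, and
$$\mathbb E(\widehat v^\top v)^2\le\mathbb E\big\|\mathbb E[vv^\top\mid\text{data}]\big\|_F\le\{\mathbb E(v^\top v')^2\}^{1/2}\le\mathbb P(\xi_1'=\pm\xi_1)^{1/2}=o(1).$$
This proves the claim.

By Cauchy–Schwarz, $1-(\widehat b^\top\beta)^2\ge\gamma^2\{1-(\widehat v^\top v)^2\}$. For any $\widehat f$, the loss is at least $\mathcal A(f_t,\theta)$ with $\sin^2\theta=1-(\widehat b^\top\beta)^2$. By Lemma A.1(c) and the continuity of $\Psi$, the Bayes risk is at least
$$(2-o(1))\frac{\alpha y\Psi(y)}{t^2}=(c_*-o(1))\sqrt{(1-\eta)\delta/\ell}.$$
Since $\eta$ is arbitrary, the result follows. □

## Appendix C: Proofs for low order estimators

*Proof of Lemma 4.3.* Let $T_i=u_\xi+W_i$ for $i\le n$, where the $W_i$ are independent standard Gaussian vectors in the span of all the $u_{\xi'}$. Together, the $T_i$ form a Gaussian observation with the required kernel. Define
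$$G=\int F\ d\bigotimes_{i=1}^n(P_0+T_iQ).$$
Every element of the span has $Q$-integral zero, so each factor has total mass one. Hence $G$ has degree at most $D$.

For fixed $\xi$, the factors equal $P_\xi+W_iQ$. This gives $\mathbb E_\xi G=\mathbb E_\xi F$. It also shows that $G=\mathcal T^{\otimes n}F$, where
$$\mathcal Ta=P_\xi a+\langle a-P_\xi a,W\rangle_{L^2(Q)}.$$
Because $Q\le P_\xi$, we have $\mathbb E(\mathcal Ta)^2\le(P_\xi a)^2+\operatorname{Var}_{P_\xi}(a)=P_\xi a^2$. A tensor power of an $L^2$ contraction is a contraction, which completes the proof. □

*Proof of Proposition 4.4.* We consider the same model with any number $N\le s$ of blocks. We keep $\Lambda$ and $\pi$ fixed and use the product formula for $k_\tau$.

*Step 1: characters.* Identify $\Omega$ with the group $\{\pm1\}\times\mathbb Z_2^{\log_2q}$. For a character $\chi$ of $\Omega^N$, let $|\chi|$ be the number of blocks on which it is nontrivial. Put $\kappa_{N,d}(\chi)=\mathbb E(\Pi_d\chi)^2\le1$.

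On one block, $\langle\omega,\omega'\rangle$ is the average of $\chi(\omega)\chi(\omega')$ over the $q$ odd characters. Hence
$$k_u(\xi,\xi')=\mathbb E\,\zeta_u(\xi)\zeta_u(\xi'),\tag{C.1}$$
where the random character $\zeta_u$ has independent blocks, each a product of Poisson$(u)$ many independent uniform odd characters. We claim that if $N\ge(1-\mu^2)s$, then for every $\chi$,
$$\mathbb E\mu^{|\chi\zeta_u|}\le\mu^{|\chi|}e^{-(1-4\mu)su}+e^{-\mu^2s/2}.\tag{C.2}$$

A block of $\zeta_u$ is nontrivial whenever its Poisson count is odd, which has probability $(1-e^{-2u})/2$. It equals a given nontrivial character with probability at most $u$. The latter probability is also at most $1/2$, because the largest Fourier coefficient of a nonnegative function is the trivial one. With $r=|\chi|$, we obtain
$$\mathbb E\mu^{|\chi\zeta_u|}\le\big(\mu+\min\{u,\tfrac12\}\big)^r\exp\big\{-(N-r)(1-\mu)^2\min\{u,\mu\}\big\}.$$

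If $r\ge\mu^2s$, this is at most $0.6^r\le e^{-\mu^2s/2}$. Suppose instead that $r<\mu^2s$, so that $(N-r)(1-\mu)^2\ge(1-3\mu)s$. For $u>\mu$, the exponential factor is at most $e^{-\mu^2s/2}$. For $u\le\mu$, the first factor is at most $\mu^re^{\mu su}$. This proves (C.2).

*Step 2: revealing one block.* Let $0\le d\le D$. Write $\xi=(\omega_0,\bar\xi)$ and $\chi(\xi)=\chi_1(\omega_0)\bar\chi(\bar\xi)$, and suppose that $\chi_1$ is nontrivial. We show that
$$\kappa_{N,d}(\chi)\le14\nu\sum_{m=0}^d\frac1{m!}\int\mathbb E\,\kappa_{N-1,d-m}(\bar\chi\zeta_{\tau_1+\dots+\tau_m})\prod_{i=1}^mh(\tau_i)\pi(d\tau_i).\tag{C.3}$$

Choose unit vectors $\psi_\tau(\omega)$ with inner products $e^{\tau(\langle\omega,\omega'\rangle-1)}$. Realize the signal as
$$S(\omega_0,\bar\xi)=\bigoplus_\tau\sqrt{\pi(\{\tau\})}\ \psi_\tau(\omega_0)\otimes S_\tau(\bar\xi),\qquad S_\tau(\bar\xi)=\bigotimes_{j\ge2}\psi_\tau(\xi_j).$$
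Given $R_1$, draw $\omega,\omega'$ from the posterior of $\omega_0$, independently of each other and of everything else. Put $\Delta=S(\omega,\bar\xi)-S(\omega_0,\bar\xi)$.

Let $G(R,T)$ have degree at most $d$ in $T$, with bounded coefficients. Replacing $\omega_0$ by $\omega$ preserves the joint law of $(R,\omega_0,\bar\xi,W)$. Taylor's formula in $T$ therefore gives
$$\mathbb E[G\chi]=\mathbb E[\chi_1(\omega)\bar\chi\,G(R,T+\Delta)]=\sum_{m=0}^d\frac1{m!}\mathbb E\langle\nabla^mG,\ \bar\chi B_m\rangle,\tag{C.4}$$
where $B_m=\mathbb E[\chi_1(\omega)\Delta^{\otimes m}\mid R_1,\omega_0,\bar\xi]$.

Condition on $(R_1,\omega_0)$. Let $P$ project the first tensor factor of each summand onto $\psi_\tau(\omega_0)$. Then $(R_2,\dots,R_N,PT)$ is the model with $N-1$ blocks, and $(I-P)T$ is independent pure noise. Let $G_m$ be the average of $\nabla^mG$ over this noise. Its entries have degree at most $d-m$ in the smaller model. With $J=\sqrt D\,P+(I-P)$, we have
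$$\mathbb E\|(J^{-1})^{\otimes m}G_m\|^2\le m!\,\mathbb EG^2.\tag{C.5}$$

To prove (C.5), fix $(R,\xi)$. Write $G=\sum_{a,j}G^{a,j}$, where $G^{a,j}$ has Hermite degree $a$ in $PW$ and $j$ in $(I-P)W$. Take $m-j$ derivatives along $P$ and $j$ along $I-P$, and average over $(I-P)W$. Only the terms with second index $j$ survive. The squared $L^2$ norm of the result is at most $D^{m-j}j!\sum_a\|G^{a,j}\|^2$. The operator $J^{-1}$ removes the factor $D^{m-j}$. There are $\binom mj$ orderings of the derivatives, and $\binom mjj!\le m!$. Summing over $j$ proves (C.5).

Let $\overline\Pi$ denote the projection in the smaller model. From (C.4), (C.5) and Cauchy–Schwarz with weights $2^{-m}$,
$$\kappa_{N,d}(\chi)\le2\sum_{m=0}^d\frac{2^m}{m!}\,\mathbb E\big\|\overline\Pi_{d-m}[\bar\chi J^{\otimes m}B_m]\big\|^2.\tag{C.6}$$

It remains to evaluate these norms. We have $J\Delta=\bigoplus_\tau\sqrt{\pi(\{\tau\})}\,v_\tau(\omega)\otimes S_\tau(\bar\xi)$. Here $v_\tau(\omega)$ is $\psi_\tau(\omega)-\psi_\tau(\omega_0)$ with its component along $\psi_\tau(\omega_0)$ multiplied by $\sqrt D$. With $z=\langle\psi_\tau(\omega),\psi_\tau(\omega_0)\rangle\in[e^{-2\tau},1]$,
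$$\|v_\tau(\omega)\|^2=1-z^2+D(1-z)^2\le h(\tau)/2.$$
By (C.1), the summand of $J^{\otimes m}B_m$ indexed by $(\tau_1,\dots,\tau_m)$ contributes
$$\prod_i\pi(\{\tau_i\})\cdot\mathbb E\Big[\chi_1(\omega)\chi_1(\omega')\prod_i\langle v_{\tau_i}(\omega),v_{\tau_i}(\omega')\rangle\Big]\cdot\mathbb E\,\kappa_{N-1,d-m}(\bar\chi\zeta_{\tau_1+\dots+\tau_m})$$
to the expectation in (C.6).

We bound the middle factor. Any two of $\omega_0,\omega,\omega'$ fail to be orthogonal with probability at most $\nu$. By symmetry under signed permutations, given $\omega\perp\omega'$ the pair $(\omega,\omega')$ is uniform among orthogonal pairs. Since $\chi_1$ sums to zero, the conditional mean of $\chi_1(\omega)\chi_1(\omega')$ is then nonpositive. The unconditional mean equals $\mathbb E(\mathbb E[\chi_1(\omega)\mid R_1])^2$. Hence
$$0\le\mathbb E[\chi_1(\omega)\chi_1(\omega')]\le\nu.$$

The product of inner products is bounded in absolute value by $\prod_i(h(\tau_i)/2)$. It takes one fixed value when $\omega_0,\omega,\omega'$ are mutually orthogonal, and this fails with probability at most $3\nu$. So the middle factor is at most $(\nu+6\nu)\prod_i(h(\tau_i)/2)$. Substituting into (C.6) proves (C.3).

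*Step 3: induction.* Let $N_0=s-\lfloor\mu^2s\rfloor$. We prove that for $N_0\le N\le s$, all $d\le D$ and all $\chi$,
$$\kappa_{N,d}(\chi)\le\mu^{|\chi|}+M^de^{-(N-N_0)/2}.\tag{C.7}$$
This is clear if $N=N_0$ or $\chi$ is trivial. Otherwise, reorder the blocks so that $\chi_1$ is nontrivial. The induction hypothesis and (C.2) give
$$\mathbb E\,\kappa_{N-1,d-m}(\bar\chi\zeta_u)\le\mu^{|\chi|-1}e^{-(1-4\mu)su}+2M^{d-m}e^{-(N-1-N_0)/2}.$$
Inserting this into (C.3) yields
$$\kappa_{N,d}(\chi)\le14\nu e^A\mu^{|\chi|-1}+28e^{3/2}\nu\,M^de^{-(N-N_0)/2}.$$
Since $14\nu e^A\le\mu\le1/10$, we also have $28e^{3/2}\nu\le1$, and (C.7) follows.

Finally, $\mathcal L(k_u)=\mathbb E\,\kappa_{s,D}(\zeta_u)$. Apply (C.7), and then (C.2) with the trivial character. □

## Appendix D: Proofs of the upper bounds

Write $\theta_j=\theta(b_j)$.

**Lemma D.1.** *For fixed $\eta$ and large $n$, uniformly over $f\in\mathcal F$ and $\beta$, the following hold with probability at least $1-C_\eta/n$:*
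$$\Upsilon\sin\theta_1\le(1+C\eta)\sqrt{2(1+\Upsilon)\delta},\tag{D.1}$$
$$(\Upsilon+t_0^2\Upsilon_1\cos^2\theta_1)\sin\theta_2\le C_\eta\sqrt\delta.\tag{D.2}$$

*Proof.* Both estimates minimize an objective of the form $\frac12b^\top\mathbf Mb-V^\top b+\lambda\|b\|_1$.

- In Step I, $\mathbf M=\mathbb P_1XX^\top$ and $V=\mathbb P_1YX$. Set $a=\Upsilon$.
- In Step R, we condition on $b_1$ and have $\mathbf M=I$. Stein's identity gives $\mathbb EV=a\beta$, where
$$a=\mathbb E[f'(X^\top\beta)(1+U^2)]\ge\Upsilon+t_0^2\Upsilon_1\cos^2\theta_1.$$

In both cases $\mathbf z=V-a\mathbf M\beta$ is an average of $m$ independent centered vectors, where $m=m_1$ or $m_2$. All the events below have probability at least $1-C_\eta/n$.

*The noise.* Let $P$ project onto the span of $\beta$ in Step I, and onto the span of $\beta,b_1$ in Step R. Condition on all $(PX_i,Y_i)$. We may then write $\sqrt m(I-P)\mathbf z=\widetilde\sigma(I-P)\mathbf g$ with $\mathbf g\sim\mathcal N(0,I_p)$. Here $\widetilde\sigma^2=\mathbb P_1(Y-\Upsilon X^\top\beta)^2$ in Step I, and $\widetilde\sigma=\widehat\sigma_2$ in Step R.

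Since $f(z)^2\le zf(z)$, we have
$$1\le\mathbb E(Y-\Upsilon X^\top\beta)^2\le\mathbb EY^2\le1+\Upsilon.$$
Put $x_0=\sqrt{2\log(p/s)}$. Chebyshev's inequality gives $\widehat\sigma_1^2\le(1+\eta)(1+\Upsilon)$ and, in both steps,
$$c\le\widetilde\sigma\le C,\qquad(1-\eta)\lambda\sqrt m\ge\widetilde\sigma x_0.$$

The summands of $P\mathbf z$ have $L^k$ norm at most $Ck^2$. The Marcinkiewicz–Zygmund inequality with $k=\log n$, together with a Gaussian tail bound for $P\mathbf g$, gives
$$\|\sqrt m\,\mathbf z-\widetilde\sigma\mathbf g\|\le C\log^{5/2}n\le C\sqrt s.$$
Let $S$ be a set of size $s$ containing the support of $\beta$. Both $\mathbb E\|\mathbf g_S\|^2$ and $\mathbb E\|(|\mathbf g|-x_0)_+\|^2$ are at most $s$. By Gaussian concentration and $x_0\to\infty$,
$$\|\mathbf z_S\|+\big\|(|\mathbf z_{S^c}|-(1-\eta)\lambda)_+\big\|\le C\sqrt{s/m}\le\eta\lambda\sqrt s.$$

*The error.* Put $v=\widehat\beta-a\beta$. The optimality condition says that $\mathbf Mv=\mathbf z-\lambda\mathbf w$ for some $\mathbf w\in\partial\|\widehat\beta\|_1$. Since $\mathbf w^\top v\ge\|v_{S^c}\|_1-\sqrt s\|v\|$, we get
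$$v^\top\mathbf Mv\le(1+\eta)\lambda\sqrt s\,\|v\|-\eta\lambda\|v_{S^c}\|_1.\tag{D.3}$$
In particular $\|v\|_1\le C_\eta\sqrt s\|v\|$.

For unit vectors in this cone, $\mathbf g^\top v\le x_0\|v\|_1+\|(|\mathbf g|-x_0)_+\|$. So they form a set of Gaussian width $w\le C_\eta x_0\sqrt s=o(\sqrt n)$. Gordon's theorem [8] states that, with probability at least $1-e^{-u^2/2}$, a standard Gaussian matrix with $m$ rows satisfies $\|\mathbb Xv\|\ge\sqrt{m-1}-w-u$ on such a set. Hence $v^\top\mathbf Mv\ge(1-\eta)\|v\|^2$ in Step I, and this is trivial in Step R.

Now (D.3) gives $\|v\|\le\frac{1+\eta}{1-\eta}\lambda\sqrt s$. The distance from $a\beta$ to the ray through $b_j$ is $a\sin\theta_j$, so $a\sin\theta_j\le\|v\|$. Both claims follow. □

*Proof of Theorem 3.2, parts 2 and 3, and Theorem 4.2, part 2.* In the notation of Lemma A.2, the squared error of $f^\circ(X^\top b)$ is $\mathcal A(f,\theta(b))\le1$. Both the error in Lemma A.2 and the failure probability in Lemma D.1 are $o(\sqrt\delta/\ell)$.

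On the event of Lemma D.1, $\Upsilon\sin\theta_j\le C_\eta\sqrt\delta$ for $j=1,2$. By Lemma A.1(b), the squared error bounds therefore reduce to bounds on $\mathcal A_1$.

We may assume $\Upsilon>0$. Since $\Upsilon_1\sqrt{1+\Upsilon}/\Upsilon\le1+\Upsilon_1=1+o(1)$, inequality (D.1) implies that for large $n$
$$\Upsilon_1\sin\theta_1\le\Upsilon_*:=(1+C\eta)\sqrt{2\delta}.$$

For $\widehat g_1$, put $y=t_0\sin\theta_1/\sqrt2$, with $\Psi(0)=0$. Then
$$\mathcal A_1=\Upsilon_1\sin\theta_1\cdot\frac{\sqrt2}{t_0}\,\Psi(y)\le(1+C\eta+o(1))\,c_*\sqrt{\delta/\ell}.$$
This proves Theorem 3.2(2). Theorem 3.2(3) follows from (D.1), Lemma A.1(a) and Lemma A.2.

For $\widehat g_2$ there are two cases. If $\Upsilon_1\le(1+\eta)\Upsilon_*$, then
$$\mathcal A_1\le\frac{2\Upsilon_1}{t_0^2}\le(1+C\eta+o(1))\frac{\sqrt{8\delta}}\ell.$$
Otherwise $\sin\theta_1\le1/(1+\eta)$, so $\cos^2\theta_1\ge c\eta$. Then (D.2) gives
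$$\mathcal A_1\le\Upsilon_1\sin^2\theta_2\le\frac{C_\eta\delta}{\ell^2\Upsilon_1}\le\frac{C_\eta\sqrt\delta}{\ell^2}.$$
This proves Theorem 4.2(2). □

## References

[1] M. Brennan, G. Bresler, S. B. Hopkins, J. Li and T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. arXiv:2009.06107, 2020.

[2] R. Dai, H. Song, R. F. Barber and G. Raskutti. Convergence guarantee for the sparse monotone single index model. arXiv:2105.07587, 2021.

[3] A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529, 2024.

[4] I. Diakonikolas, J. Diakonikolas, D. M. Kane, P. Wang and N. Zarifis. Near-optimal bounds for learning Gaussian halfspaces with random classification noise. arXiv:2307.08438, 2023.

[5] D. L. Donoho, I. M. Johnstone, J. C. Hoch and A. S. Stern. Maximum entropy and the nearly black object. *Journal of the Royal Statistical Society, Series B*, 54:41–81, 1992.

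[6] D. Fu, C. Jones, Y. Sohn and A. S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830, 2026.

[7] R. Ganti, N. Rao, R. M. Willett and R. Nowak. Learning single index models in high dimensions. arXiv:1506.08910, 2015.

[8] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*. Springer, 1988.

[9] S. M. Kakade, V. Kanade, O. Shamir and A. Kalai. Efficient learning of generalized linear and single index models with isotonic regression. In *Advances in Neural Information Processing Systems*, 2011.

[10] D. Kunisky. Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. arXiv:2403.07862, 2024.

[11] Z. Li. Almost sharp equivalence between approximate message passing and low-degree polynomials. arXiv:2609.06988, 2026.

[12] M. Neykov. Isotonic regression meets LASSO. *Electronic Journal of Statistics*, 13:710–746, 2019.

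[13] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*. Springer, 1986.

[14] Y. Plan and R. Vershynin. The generalized Lasso with non-linear observations. *IEEE Transactions on Information Theory*, 62:1528–1537, 2016.

[15] T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *The Annals of Statistics*, 50:1833–1858, 2022.

[16] Y. Sohn and A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. In *STOC*, 2025.

[17] W. Su and E. Candès. SLOPE is adaptive to unknown sparsity and asymptotically minimax. *The Annals of Statistics*, 44:1038–1068, 2016.

[18] P. Wang, N. Zarifis, I. Diakonikolas and J. Diakonikolas. Robustly learning monotone single-index models. arXiv:2508.04670, 2025.

[19] N. Zarifis, P. Wang, I. Diakonikolas and J. Diakonikolas. Robustly learning single-index models via alignment sharpness. arXiv:2402.17756, 2024.

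[20] Y. Zhang, M. J. Wainwright and M. I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *COLT*, 2014.
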